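# Sparse projections onto the simplex under matroid constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Euclidean projections onto the standard and general simplex can be computed exactly when the support is restricted only by its size. We allow the support to range over the independent sets of an arbitrary matroid, given by an oracle. For the standard simplex, greedy selection remains exact. For the general simplex the problem becomes NP-hard, and our main result is a deterministic fully polynomial approximation scheme. In dimension $p$, it takes time $\varepsilon^{-O(1)}p\log p$ and returns an exactly feasible vector whose squared error is within a factor $1+\varepsilon$ of the optimum. It gives exact projections in polynomial time for integer data of polynomial magnitude, and with high probability for independent random data of bounded density. We also show that the relaxed selector of Kyrillidis, Becker and Cevher has ratio $1+1/s$ on every matroid of rank $s$, and we prove their conjecture that it is always exact under a cardinality constraint.

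## 1 Introduction

Many learning problems ask for a sparse vector $\beta\in\mathbb R^p$ whose entries add up to a prescribed budget. The relevant sets are the *general simplex* $\Delta_\lambda=\{\beta:\sum_i\beta_i=\lambda\}$ and the *standard simplex* $\Delta_\lambda^+=\Delta_\lambda\cap\mathbb R^p_+$. Projected gradient methods for these problems must enforce the budget and the sparsity in a single projection.

Kyrillidis, Becker and Cevher [1] studied this projection under the constraint $\|\beta\|_0\le s$. They proved that a greedy selector is exact for $\Delta^+_\lambda$. For $\Delta_\lambda$, they gave an $O(ps\log s)$ relaxed selector, proved it exact for all $\lambda$ outside a set of finite measure, and conjectured that the exception is unnecessary.

A bound on the size of the support is often only part of the model. A portfolio may be limited to $s$ assets overall, with smaller quotas for each sector and each industry within a sector. Selected edges may have to form a forest, or selected features may have to be linearly independent. Each of these is a *matroid* constraint. Without a budget, the greedy algorithm projects onto any such model [2]. We study what happens when the budget is present.

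**Contributions:**

1. We give a deterministic fully polynomial approximation scheme (FPTAS) for projection onto $\Delta_\lambda$ under any matroid constraint. Its running time is $\varepsilon^{-O(1)}p\log p$, whatever the rank (Theorem 3). This yields exact projections in pseudo-polynomial time, and with high probability on random inputs (Corollary 1).
2. We extend the relaxed selector to all matroids, implement it in $O(p\log p)$ time, and prove the asymptotically sharp ratio $1+1/s$. Under a cardinality constraint we prove that it is exact for every $\lambda$, as conjectured in [1] (Theorem 2).
3. We observe that greedy selection is exact for $\Delta_\lambda^+$ on every matroid (Theorem 1). We also show that disjoint copies of any fixed non-matroid model make both projections NP-hard, and that Theorem 3 fails if the budget has arbitrary coefficients (Proposition 1).

To our knowledge, the earlier exact projectors for these sets treat only cardinality constraints. The conference version of [1], written with Koch [3], solves that case for $\Delta_\lambda$ by a different greedy rule. Beck and Hallak [4] handle closed convex permutation-invariant sets by comparing $s+1$ supports. Both arguments use the freedom to exchange any two coordinates, which a matroid removes. Hou, Tang, Toh and Wang [5] solve affine-constrained nonconvex projections through a dual problem when the duality gap is zero. In our setting it can be positive. The special case in which one entry is chosen from each of several pairs, with $\lambda=0$, is variance maximization over interval data. Ferson et al. [6] proved that problem NP-hard.

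The other close line of work is matroid optimization with a linear side constraint. Approximation schemes are known there [7, 8], but Doron-Arad, Kulik and Shachnai [9] ruled out an FPTAS in the oracle model. They also ruled out a pseudo-polynomial algorithm for finding a base of prescribed weight. Such a base can be found in randomized pseudo-polynomial time if the matroid is given by a matrix [10], and in fixed-parameter time in the largest weight in general [11]. Our scheme avoids this barrier because the squared error and the budget are both determined by the same vector.

**Notation:** Let $\mathcal N=\{1,\dots,p\}$ with $p\ge2$. For a vector $c$ and a set $X$, put $c(X)=\sum_{i\in X}c_i$. The indicator vector of $P$ is $\mathbb 1_P$, and $X-e+f$ means $(X\setminus\{e\})\cup\{f\}$. Contraction and restriction of a matroid $K$ are written $K/I$ and $K|U$. Running time counts arithmetic operations, comparisons and independence queries.

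## 2 Preliminaries

**Problem statement:** Throughout, $M$ is a matroid of rank $s\ge1$ on $\mathcal N$. The constraint $\|\beta\|_0\le s$ corresponds to the uniform matroid.

**Problem 1.** *Given $w\in\mathbb R^p$ and $\lambda>0$, minimize $\|\beta-w\|_2^2$ over all $\beta\in\Delta_\lambda^+$ whose support is independent in $M$.*

**Problem 2.** *Given $w\in\mathbb R^p$ and $\lambda\in\mathbb R$, do the same over $\Delta_\lambda$. We write $\mathrm{OPT}$ for the optimal value.*

**Greedy bases:** We use the following standard facts [12]. The greedy algorithm scans the elements by non-increasing weight and keeps each one that preserves independence.

- **(F1)** For every $j$, the $j$-th largest weight in a greedy base is at least the $j$-th largest weight in any other base (Gale). The maximum-weight bases are themselves the bases of a matroid.
- **(F2)** For bases $X,Y$, there is a bijection $\pi:X\setminus Y\to Y\setminus X$ such that every $X-e+\pi(e)$ is a base (Brualdi).
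- **(F3)** The intersection of two matroid base polytopes is the convex hull of the common bases (Edmonds).
- **(F4)** Let $X$ be a base, $e,e'\in X$ and $f,f'\notin X$. If $X-e+f$ and $X-e'+f'$ are bases and $X-e+f'$ is not, then $X-e+f-e'+f'$ is a base. Indeed, the circuit in $X+f'$ avoids $e$, so it survives the first exchange.

In the next three definitions, $K$ is a matroid of rank $r$ on $U\subseteq\mathcal N$, $c$ is a weight vector, and $P\subseteq\mathcal N$.

**Definition 1 (Sweep).** *For $j=0,\dots,p$, let $X_j$ be the greedy base for $c$ under the following tie-breaking rule. Elements of $P$ with index at most $j$ come first, then elements outside $P$, then the remaining elements of $P$. Each group is scanned in index order. The sequence $X_0,\dots,X_p$ is the sweep for $(c,P)$.*

**Definition 2 (Multiplier).** *A $k$-base is a base $X$ with $|X\cap P|=k$. If one exists, a multiplier for $(c,k)$ is a minimizer $\mu$ of*
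$$\Psi(\mu)=\max_{X\text{ base of }K}\big[c(X)+\mu(|X\cap P|-k)\big].$$

**Definition 3 (Split).** *Let $\gamma\ge0$, and let $u_1,\dots,u_r$ be the elements kept by a greedy scan for $c$, in order. For $i<r$, let $A_i$ be the set of elements scanned before $u_{i+1}$, and let $A_r=U$. Thus $A_i$ has rank $i$. A pair $0\le i<j\le r$ is a link if $c_{u_j}\ge c_{u_{i+1}}-\gamma$. For each link put*
$$U_{ij}=\{e\in A_j\setminus A_i:\ c_e\ge c_{u_{i+1}}-\gamma\},\qquad K_{ij}=(K/\{u_1,\dots,u_i\})|U_{ij}.$$
*A chain is a sequence $0=i_0<\dots<i_m=r$ whose consecutive pairs are links.*

The minor $K_{ij}$ has the base $\{u_{i+1},\dots,u_j\}$, and $c$ varies by at most $\gamma$ on $U_{ij}$.

**A reformulation:** Every independent set lies in a base $B$ of $M$. The closest point of $\Delta_\lambda$ supported in $B$ has entries $w_i+\tau_B$ on $B$, where $\tau_B=(\lambda-w(B))/s$. Its squared error is
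$$E(B)=\sum_{i\notin B}w_i^2+s\tau_B^2. \tag{1}$$
Problem 2 therefore asks for a base maximizing $F(B)=\|w\|_2^2-E(B)=\sum_{i\in B}w_i^2-s\tau_B^2$. We fix an optimal base $B^\star$ and write $\tau^\star=\tau_{B^\star}$.

For a shift $t\in\mathbb R$, define the weights $\phi^t_i=(w_i+t)^2$. Expanding the squares gives
$$g_B(t):=\phi^t(B)-2\lambda t=F(B)+s(t-\tau_B)^2. \tag{2}$$

## 3 Efficient matroid-sparse projections

Each algorithm below selects a base and then projects onto the simplex within that base. The first is the greedy selector of [1], with the matroid greedy algorithm in place of thresholding.

> **Algorithm 1: Greedy selector**
> 1. Compute a greedy base $B$ for the signed weights $w$.
> 2. Project $w_B$ onto the standard simplex and set the other entries to zero.

For Problem 2, consider $G(t)=\max_Bg_B(t)$. This function is strictly convex and coercive, and one greedy scan evaluates it. By (2), each of its values is an upper bound on $F(B^\star)$. The second algorithm minimizes this bound. Passing between adjacent Lagrangian optima, as in its step 2, is an idea used by Ravi and Goemans [7].

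> **Algorithm 2: Relaxed selector**
> 1. Compute the minimizer $\hat t$ of $G$. Put $v=w+\hat t\mathbb 1$ and $P=\{i:v_i>0\}$.
> 2. In the sweep of $M$ for $(\phi^{\hat t},P)$, find $j$ with $v(X_{j-1})\le\lambda\le v(X_j)$.
> 3. Let $\hat B\in\{X_{j-1},X_j\}$ minimize $|\lambda-v(\hat B)|$, and project within $\hat B$.

Algorithm 2 can miss the optimum. However, $B^\star$ is nearly of maximum weight for $\phi^{\hat t}$, and this forces it to decompose over minors on which the weights are almost constant. In each minor, the values of $w$ form at most two narrow clusters. Once we fix how many elements come from each cluster, the relaxation on that minor is much more accurate, so we can decompose again. The third algorithm iterates this step.

For $s\ge64$ and accuracy $\varepsilon$, set
$$H=\{i:w_i^2>E(\hat B)\},\qquad R=\max_{i\notin H}|w_i|,\qquad \kappa=\lfloor\sqrt s/2\rfloor,\qquad h_\ell=2R\kappa^{-\ell},$$
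with $R=0$ if $H=\mathcal N$. Let $J$ be the least integer with $\kappa^{2J}\ge72s/\varepsilon$.

Given a guess $\sigma$ for $\tau^\star$, put $P=\{i:w_i+\sigma>0\}$. For a minor $K$, define a family $\mathcal C_\ell(K)$ of candidate sets as follows.

- **Level $\ell=J$.** For each $k$ such that $K$ has a $k$-base, include one $k$-base of maximum $\phi^\sigma$-weight.
- **Level $\ell<J$.** Consider each such $k$ and each $t=\sigma+mh_\ell/s^2$, where $m$ is an integer with $|m|\le2s$. Compute a multiplier $\mu$ for $(\phi^t,k)$, and split $K$ with $c=\phi^t+\mu\mathbb 1_P$ and $\gamma=2h_\ell^2/s$. For every chain, include all unions formed by taking one member of $\mathcal C_{\ell+1}(K_{ij})$ for each of its links.

These families can be exponentially large. We search them by dynamic programming.

> **Algorithm 3: Recursive selector**
> 1. If $s<64$, return the exact solution given by Lemma 2 below.
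> 2. Run Algorithm 2. Return its output if $s\ge1/\varepsilon$, if $R=0$, or if $|H|=s$.
> 3. Put $z_i=\lfloor w_i/h_J\rfloor$ for $i\notin H$.
> 4. For each $\sigma=\tau_{\hat B}+mh_J/s$, where $m$ is an integer with $|m|\le s\kappa^J$, and for each attainable value of $z(Y)$, find a set $Y\in\mathcal C_0(M/H)$ with that value and maximum $\phi^\sigma(Y)$.
> 5. Among $\hat B$ and the sets $H\cup Y$ found, choose one minimizing $E$, and project within it.

## 4 Main results

### 4.1 Projection onto the standard simplex with matroid constraints

**Theorem 1.** *For every matroid, Algorithm 1 solves Problem 1 exactly in time $O(p\log p)$.*

*Proof.* We combine the exchange argument of [3] with (F1). Let $\beta$ be feasible and supported in a base $B'$. Sort $B'$ and the greedy base $B$ by $w$, and move the entry of $\beta$ at the $j$-th element of $B'$ to the $j$-th element of $B$. The new vector is feasible and has the same norm. By (F1) and $\beta\ge0$, its inner product with $w$ is no smaller, so its error is no larger. The algorithm needs one sort, $p$ queries and one ordinary simplex projection. □

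### 4.2 Relaxed selection for the general simplex

**Theorem 2.** *For every matroid, Algorithm 2 runs in time $O(p\log p)$ and satisfies*
$$E(\hat B)\le\mathrm{OPT}+\frac1s\min\{\mathrm{OPT},\|w\|_\infty^2\}.$$
*If $M$ is uniform, then $E(\hat B)=\mathrm{OPT}$ for all $w$ and $\lambda$.*

We first record the properties of the sweep.

**Lemma 1.** *Consecutive bases of a sweep differ by at most one exchange. Suppose that on each level set of $c$, a vector $b$ is constant on $P$, constant off $P$, and at least as large on $P$ as off $P$. Then $X_0$ minimizes and $X_p$ maximizes $b(X)$ among the bases of maximum $c$-weight.*

*Proof.* The scans for $X_{j-1}$ and $X_j$ differ only in the position of element $j$. Let $I$ be the result of the scan with $j$ omitted. An element rejected in that scan is spanned by its predecessors, so both full scans reject it too. Hence $X_{j-1}$ and $X_j$ are $r$-element subsets of $I+j$, which has at most $r+1$ elements.

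For the second claim, $X_0$ and $X_p$ are greedy bases for $c-\xi b$ and $c+\xi b$, respectively, when $\xi>0$ is small. □

*Proof of Theorem 2.* Call a base *active* at $t$ if it attains $G(t)$. We have $g_B'(t)=2(w(B)+st-\lambda)$. Apply Lemma 1 with $c=\phi^t$, $P=\{i:w_i+t>0\}$ and $b=w$. It shows that the left and right derivatives of $G$ at $t$ are $g'_{X_0}(t)$ and $g'_{X_p}(t)$. At $\hat t$ this gives $v(X_0)\le\lambda\le v(X_p)$, so bisection on $j$ carries out step 2.

*Running time.* After sorting $w$, each greedy scan costs $O(p)$, since its order is a merge of two sorted lists. The breakpoints of $G$ lie among the numbers $-(w_i+w_j)/2$. A member of any given rank in this multiset can be selected in $O(p)$ time [13]. Bisection on the rank either finds $\hat t$ or finds an interval containing $\hat t$ on which one base $B$ stays active. In the second case $\hat t=\tau_B$. Altogether we use $O(\log p)$ scans and selections.

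*The error bound.* Put $D=\|w\|_2^2-G(\hat t)\le\mathrm{OPT}$ and $d=|\lambda-v(\hat B)|$. By (2), every base active at $\hat t$ satisfies
$$E(B)=D+(\lambda-v(B))^2/s. \tag{3}$$
If $d=0$, then $\hat B$ is optimal, so assume $d>0$.

Then $X_{j-1}=I+f$ and $X_j=I+e$ for some $I$, with $v_f<v_e$. Both bases are active, so $v_e=\theta$ and $v_f=-\theta$, where $\theta=(w_e-w_f)/2\le\|w\|_\infty$. With $\rho=\lambda-v(I)$, we have $|\rho|\le\theta$ and $d=\theta-|\rho|$.

The base $X_j$ omits $f$. Moreover $w_f=-\theta-\hat t$ and $\tau_{X_j}=\hat t+(\rho-\theta)/s$. Thus (1) and (3) give
$$
\begin{aligned}
D&\ge(\theta+\hat t)^2+s\Big(\hat t+\frac{\rho-\theta}{s}\Big)^2-\frac{(\rho-\theta)^2}{s}\\
&=\theta^2+(s+1)\hat t^2+2\rho\hat t\ \ge\ \theta^2-\rho^2\ \ge\ d^2.
\end{aligned}
$$
Hence $d^2\le\min\{\mathrm{OPT},\|w\|_\infty^2\}$, and the bound follows from (3).

*The uniform case.* We may still assume $d>0$. If $s=1$, then $w_e$ and $w_f$ are the largest and smallest entries of $w$. Since $F(\{i\})=2\lambda w_i-\lambda^2$, the better of these two choices is optimal.

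Let $s\ge2$. The set $\hat B$ consists of $s$ largest entries of $|v|$ and contains exactly one of $e,f$. So $|v_i|\ge\theta$ on $\hat B$ and $|v_i|\le\theta$ off $\hat B$. For any base $B$, put $\eta=\sum_{i\in B\triangle\hat B}\big||v_i|-\theta\big|$. Then
$$g_{\hat B}(\hat t)-g_B(\hat t)=\sum_{i\in B\triangle\hat B}|v_i^2-\theta^2|\ge\theta\eta.$$
Since $|B\triangle\hat B|$ is even, $v(B)-v(\hat B)$ lies within $\eta$ of $2\theta\mathbb Z$. Since $d\le\theta$, the distance from $\lambda-v(\hat B)$ to $2\theta\mathbb Z$ is $d$. Therefore $y=|\lambda-v(B)|\ge d-\eta$, and
$$d^2-y^2\le2d(d-y)\le2\theta\eta.$$
By (2), $F(\hat B)-F(B)\ge\theta\eta-2\theta\eta/s\ge0$. □

**Remark 1.** The selector of [1] minimizes $|g_B'(t)|$ over all shifts $t$ and all supports $B$ active at $t$. By strict convexity of $G$, this minimum is attained only at $\hat t$. By (3), the selected support is at least as good as $\hat B$. Theorem 2 thus proves the conjecture of [1] for the original rule.

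**Remark 2.** The ratio $1+1/s$ is asymptotically sharp for Algorithm 2. Let $M$ allow one element from each of $s\ge2$ pairs. Give one pair the values $\pm1$ and every other pair the values $\pm a-\xi$, where $a=1/(2s-2)$ and $0<\xi<a$. Take $\lambda=-(s-1)(a+\xi)$. Then $\hat t=0$ and $E(\hat B)=1+(s-1)(a-\xi)^2+1/s$. Choosing $-1$ and all the small positive entries gives error $1+(s-1)(a+\xi)^2$. As $\xi\to0$, the quotient tends to $1+(1-O(1/s))/s$.

### 4.3 Projection onto the general simplex to any accuracy

**Theorem 3.** *For every matroid $M$, all $w$ and $\lambda$, and every $\varepsilon\in(0,1/2]$, Algorithm 3 runs in time $\varepsilon^{-O(1)}p\log p$. It returns $\beta\in\Delta_\lambda$ with independent support such that*
$$\|\beta-w\|_2^2\le\mathrm{OPT}+\varepsilon\min\{\mathrm{OPT},\|w\|_\infty^2\}.$$
*All implied constants are absolute.*

The proof uses five lemmas. The first handles small ranks.

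**Lemma 2.** *Problem 2 can be solved exactly in time $O(2^sp)$.*

*Proof.* Suppose $I$ lies in an optimal base $B$ and $|I|<s$. Among the elements $e\notin I$ with $I+e$ independent, let $a$ maximize $w_e$ and let $b$ minimize it. We claim that $I+a$ or $I+b$ lies in an optimal base. Branching on these two choices, starting from $I=\emptyset$, then proves the lemma.

We may assume $a,b\notin B$. Let $\beta$ be the optimal vector supported in $B$. Put $C_a=\{e\in B\setminus I:B-e+a\text{ is a base}\}$, and define $C_b$ in the same way. Both sets are nonempty because $I+a$ and $I+b$ are independent.

Every $e\in B\setminus I$ has $w_b\le w_e\le w_a$. So the error does not increase when we move a nonnegative entry $\beta_e$ to coordinate $a$, or a nonpositive one to coordinate $b$. This proves the claim unless $\beta<0$ on $C_a$ and $\beta>0$ on $C_b$.

In that remaining case, $C_a$ and $C_b$ are disjoint. For $e\in C_a$ and $e'\in C_b$, (F4) shows that $B-e+a-e'+b$ is a base. Move $\beta_{e'}$ to $a$ and $\beta_e$ to $b$. □

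The next lemma collects classical properties of bases with a prescribed color count; see Gabow and Tarjan [14]. We prove it in the form we need. The two *colors* are $P$ and its complement.

**Lemma 3.** *Suppose $K$ has a $k$-base.*

*(a) A multiplier $\mu$ for $(c,k)$ exists. For any such $\mu$, every $k$-base of maximum $c$-weight has maximum $(c+\mu\mathbb 1_P)$-weight among all bases.*

*(b) Any two $k$-bases of maximum $c$-weight are joined by a sequence of such bases in which each step exchanges at most one element of each color.*

*(c) A multiplier and a $k$-base of maximum $c$-weight can be found in time $O(p\log p)$.*

*Proof.* (a) The $k$-bases are the common bases of $K$ and a partition matroid. By (F3), their convex hull is the section $x(P\cap U)=k$ of the base polytope of $K$. Linear programming duality shows that $\min\Psi$ is attained and equals the maximum $c$-weight of a $k$-base. This is the claim.

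(b) By (a) and (F1), the sets in question are exactly the $k$-bases of the matroid $K'$ formed by the bases of maximum $(c+\mu\mathbb 1_P)$-weight. Let $X\ne Y$ be two of them. It suffices to find a permitted step that reduces $|X\setminus Y|$.

If $X-e+f$ is a base of $K'$ for some $e\in X\setminus Y$ and $f\in Y\setminus X$ of the same color, take that step. Otherwise the bijection $\pi$ of (F2) reverses every color. Since $X$ and $Y$ have equal color counts, there are $e\in P$ and $e'\notin P$ in $X\setminus Y$. Now $e$ and $\pi(e')$ have the same color, so $X-e+\pi(e')$ is not a base of $K'$. By (F4), $X-e+\pi(e)-e'+\pi(e')$ is a base of $K'$, and it is a $k$-base.

(c) If only one color occurs, take $\mu=0$. Otherwise the convex piecewise linear function $\Psi$ attains its minimum at one of the numbers $c_j-c_i$ with $i\in P$ and $j\notin P$. Its one-sided derivatives are given by Lemma 1 with $b=\mathbb 1_P$. The bisection used for Theorem 2 therefore finds $\mu$.

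In the sweep for $(c+\mu\mathbb 1_P,P)$, the count $|X_j\cap P|$ starts at or below $k$, ends at or above $k$, and changes by at most one per step. A second bisection finds a $k$-base in the sweep. □

The same sweep with $c=0$ shows that the feasible counts $k$ form an interval, whose endpoints are found by two greedy scans.

Call a minor $K$ on $U$ *aligned* if $B^\star\cap U$ is a base of $K$ and $(B^\star\setminus U)\cup X$ is a base of $M$ for every base $X$ of $K$. The *spread* of $K$ is the largest value of $|w_e-w_f|$ over elements $e,f\in U$ of the same color.

The following lemma is the central estimate. Once the color count is fixed, the error of the relaxation depends only on the spread, however far apart the two colors are.

**Lemma 4.** *Let $K$ be aligned with spread at most $h$. Put $X^\star=B^\star\cap U$ and $k=|X^\star\cap P|$. There is a shift $t'$ with $|t'-\tau^\star|\le h/s$ such that every $k$-base $X$ of $K$ satisfies*
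$$\phi^{t'}(X)\le\phi^{t'}(X^\star)+h^2/s.$$

*Proof.* Let $\mathcal B$ consist of the bases $(B^\star\setminus U)\cup X$, where $X$ is a $k$-base of $K$. Let $t'$ minimize $G_K(t)=\max_{B\in\mathcal B}g_B(t)$. By (2) and optimality of $t'$, the bases attaining $G_K(t')$ include one with $\tau_B\le t'$ and one with $\tau_B\ge t'$.

Join these two bases using Lemma 3(b) with $c=\phi^{t'}$. Each step changes $w(B)$ by at most $2h$, and hence changes $\tau_B$ by at most $2h/s$. Some base $B$ on the path therefore has $|t'-\tau_B|\le h/s$. For this base,
$$G_K(t')=F(B)+s(t'-\tau_B)^2\le F(B^\star)+h^2/s.$$
Substituting $F(B^\star)=g_{B^\star}(t')-s(t'-\tau^\star)^2$ gives
$$\big[G_K(t')-g_{B^\star}(t')\big]+s(t'-\tau^\star)^2\le h^2/s.$$
Both terms on the left are nonnegative because $B^\star\in\mathcal B$. Bounding each separately proves the two assertions. □

We next show that a base of nearly maximum weight decomposes along a chain.

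**Lemma 5.** *Split $K$ with parameters $c$ and $\gamma$.*

*(a) For any chain, a union of one base of $K_{ij}$ for each of its links is a base of $K$.*

*(b) If the $c$-weight of a base $X$ is within $\gamma$ of the maximum, then $X$ is such a union for some chain.*

*Proof.* Contracting any base of $K|A_i$ gives the same matroid on $U\setminus A_i$. So a base of $K|A_i$ together with a base of $K_{ij}$ is a base of $K|A_j$. Induction along the chain proves (a).

For (b), let $e_1,\dots,e_n$ be the scanning order, and put
$$d_m=\operatorname{rank}\{e_1,\dots,e_m\}-|X\cap\{e_1,\dots,e_m\}|\ge0.$$
The greedy base attains the rank of every prefix. Summation by parts therefore gives
$$\sum_{m<n}(c_{e_m}-c_{e_{m+1}})\,d_m=c(\{u_1,\dots,u_r\})-c(X)\le\gamma. \tag{4}$$

Consider the indices $i$ with $|X\cap A_i|=i$. They include $0$ and $r$. Let $i<j$ be consecutive such indices. Write $e_a=u_{i+1}$, and let $e_b$ be the last element of $X\cap A_j$. Then $a\le b$.

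We claim that $d_m\ge1$ for $a\le m<b$. The prefix $\{e_1,\dots,e_m\}$ has some rank $i'$ with $i<i'\le j$. If $i'<j$, the prefix lies in $A_{i'}$, which contains fewer than $i'$ elements of $X$. If $i'=j$, the prefix misses $e_b$ and so contains fewer than $j$ elements of $X$. This proves the claim.

By (4), $c_{e_a}-c_{e_b}\le\gamma$. The prefix ending at $e_b$ has rank $j$, so it contains $u_j$. Hence $(i,j)$ is a link and $X\cap(A_j\setminus A_i)\subseteq U_{ij}$. This subset of $X$ has $j-i$ elements and remains independent after contracting the base $X\cap A_i$ of $K|A_i$. It is therefore a base of $K_{ij}$. □

By Lemma 5(a) and induction, every member of $\mathcal C_\ell(K)$ is a base of $K$. The last lemma shows that one of them can replace the optimal choice.

**Lemma 6.** *Let $s\ge64$ and $|\sigma-\tau^\star|\le h_J/s$. Let $K$ be aligned with spread at most $h_\ell$, and put $X^\star=B^\star\cap U$. Then some $Y\in\mathcal C_\ell(K)$ satisfies*
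$$\phi^\sigma(Y)\ge\phi^\sigma(X^\star),\qquad|w(Y)-w(X^\star)|\le|X^\star|\,h_J. \tag{5}$$

*Proof.* We use downward induction on $\ell$. Put $h=h_\ell$ and $k=|X^\star\cap P|$. Pairing elements of equal color shows that every $k$-base $X$ satisfies
$$|w(X)-w(X^\star)|\le|X^\star|\,h\le sh. \tag{6}$$
For $\ell=J$, the chosen $k$-base of maximum $\phi^\sigma$-weight thus satisfies (5).

Let $\ell<J$, and take $t'$ from Lemma 4. Since $|t'-\sigma|\le2h/s$, one of the shifts $t$ used at level $\ell$ has $|t-t'|\le h/(2s^2)$. By (6), every $k$-base $X$ satisfies
$$\phi^t(X)-\phi^t(X^\star)=\phi^{t'}(X)-\phi^{t'}(X^\star)+2(t-t')\big(w(X)-w(X^\star)\big)\le\frac{2h^2}{s}=\gamma.$$
By Lemma 3(a), $X^\star$ is within $\gamma$ of the maximum weight over all bases for $c=\phi^t+\mu\mathbb 1_P$. Lemma 5(b) decomposes $X^\star$ along a chain. Each $K_{ij}$ on this chain is aligned, by Lemma 5(a) and the alignment of $K$.

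It remains to bound the spread of $K_{ij}$. Let $e,f\in U_{ij}$ have the same color. Then $|\phi^t_e-\phi^t_f|\le\gamma$, so $\big||w_e+t|-|w_f+t|\big|\le\sqrt\gamma$. The numbers $w_e+\sigma$ and $w_f+\sigma$ are both positive or both nonpositive, and $|t-\sigma|\le2h/s$. Since $s\ge64$,
$$|w_e-w_f|=\big||w_e+\sigma|-|w_f+\sigma|\big|\le h\sqrt{\frac2s}+\frac{4h}{s}\le\frac{2h}{\sqrt s}\le h_{\ell+1}.$$
Apply the induction hypothesis to each $K_{ij}$ on the chain. The union of the resulting sets lies in $\mathcal C_\ell(K)$, and summing their inequalities gives (5). □

*Proof of Theorem 3.* Lemma 2 covers $s<64$, and Theorem 2 covers $s\ge1/\varepsilon$. Assume $64\le s<1/\varepsilon$.

By (1), both $\hat B$ and $B^\star$ contain $H$. If $R=0$ or $|H|=s$, they have the same error. Assume neither holds. Theorem 2 gives $R^2\le E(\hat B)\le2\,\mathrm{OPT}$, so
$$R^2\le2\min\{\mathrm{OPT},\|w\|_\infty^2\}. \tag{7}$$

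*Accuracy.* The minor $M/H$ is aligned and has spread at most $2R=h_0$. Also $|\tau^\star-\tau_{\hat B}|\le2R=\kappa^Jh_J$. Hence one of the guesses in step 4 satisfies $|\sigma-\tau^\star|\le h_J/s$.

For this guess, let $Y\in\mathcal C_0(M/H)$ be given by Lemma 6. Step 4 finds $Y'$ with $z(Y')=z(Y)$ and $\phi^\sigma(Y')\ge\phi^\sigma(Y)$. The equality implies $|w(Y')-w(Y)|\le sh_J$. The base $B=H\cup Y'$ therefore satisfies
$$g_B(\sigma)\ge g_{B^\star}(\sigma)\ge F(B^\star),\qquad|\tau_B-\tau^\star|\le2h_J.$$
In particular $|\sigma-\tau_B|\le3h_J$. By (2) and the choice of $J$,
$$E(B)-\mathrm{OPT}=F(B^\star)-F(B)\le9sh_J^2=36sR^2\kappa^{-2J}\le\varepsilon R^2/2.$$
Together with (7), this is the required bound.

*Running time.* Minimality of $J$ gives
$$\kappa^{2J}<72s\kappa^2/\varepsilon\le18s^2/\varepsilon\le18\varepsilon^{-3}.$$
Since $\kappa\ge4$, we also have $s<4(\kappa+1)^2\le\kappa^4$.

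A node of the recursion has at most $s+1$ counts and $4s+1$ shifts, with at most $\binom{s+1}2$ links for each choice. It thus has at most $s^5$ children. For each of the $2s\kappa^J+1$ guesses $\sigma$, the number of nodes is at most
$$2s^{5J}\le2\kappa^{20J}=\varepsilon^{-O(1)}.$$
Every minor has the form $(M/I)|U$ with $I$ independent, so its oracle is simulated by that of $M$. By Lemma 3(c), constructing the children of a node, or the candidates at a leaf, takes time $s^{O(1)}p\log p$.

At each node we store, for each value of $z(Y)$, one member of its candidate family with maximum $\phi^\sigma(Y)$. Since $|z_i|\le\kappa^J/2+1$, the labels $z_i$ can be computed by bisection, and each table has $O(s\kappa^J)$ entries.

Both $z$ and $\phi^\sigma$ are additive, so the tables can be computed from the leaves upward. For a fixed split, process $j=0,\dots,r$ in order, starting from the empty set at $j=0$. Obtain the table for partial chains ending at $j$ by combining, for every link $(i,j)$, the table at $i$ with the table of $K_{ij}$. Keep the best union for each value of $z$. Finally, merge the tables at $j=r$ over all splits. This costs $(s\kappa^J)^{O(1)}$ per node. As $s<1/\varepsilon$, the total time is $\varepsilon^{-O(1)}p\log p$. □

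The polynomial dependence on $1/\varepsilon$ gives two exactness results. The second uses an isolation argument in the style of Beier and Vöcking [15].

**Corollary 1.** *Let $M$ be any matroid.*

*(a) If $\lambda$ and all $w_i$ are integers and $|w_i|\le W$, where $W\ge1$, then Problem 2 can be solved exactly and deterministically in time $(2sW)^{O(1)}p\log p$.*

*(b) Fix $\lambda$ and $\delta\in(0,1)$. Let the $w_i$ be independent random variables in $[-1,1]$ with densities at most $\psi$. Then Algorithm 3 can be run in time $(p\psi/\delta+1)^{O(1)}$ so that it is exact with probability at least $1-\delta$.*

*Proof.* (a) Every $sE(B)$ is an integer, so it suffices to take $\varepsilon=1/(2sW^2)$.

(b) Take $\varepsilon=\delta^2/(8p^2\psi^2)$. We may assume $s\ge2$. For an element $i$ that belongs to some bases but not all, let $f_i$ be the maximum of $F$ over bases containing $i$, and let $m_i$ be the maximum over bases omitting $i$. If the output base $B$ is not optimal, then $0\le f_i-m_i\le\varepsilon$ for any $i\in B^\star\setminus B$.

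Fix $i$ and condition on the other coordinates. Then $m_i$ is constant, while $f_i$ is $(1-1/s)w_i^2$ plus a convex function of $w_i$. For points $x,y$ on the same side of its minimizer, $|f_i(x)-f_i(y)|\ge(x-y)^2/2$. So $0\le f_i-m_i\le\varepsilon$ holds on a set of length at most $2\sqrt{2\varepsilon}$. A union bound over $i$ gives failure probability at most $2p\psi\sqrt{2\varepsilon}=\delta$. □

### 4.4 Limits on further extensions

Part (a) below is the reduction of [6] in our notation. Part (c) is a consequence of [9].

**Proposition 1.**

*(a) Problem 2 is NP-hard, even for partition matroids.*

*(b) Let $\mathcal I$ be a fixed nonempty family of subsets of a finite set $V$ that is closed under taking subsets and is not a matroid. Take $n$ disjoint copies of $V$, and require the support to meet each copy in a member of $\mathcal I$. Under this constraint, projection onto either $\Delta^+_\lambda$ or $\Delta_\lambda$ is NP-hard.*

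*(c) If the budget in Problem 2 is replaced by $a^T\beta=\lambda$, with $a$ a positive integer vector given as input, then no FPTAS exists in the oracle model, even with randomization.*

*Proof.* (a) Given positive integers $m_1,\dots,m_s$, allow one element from each of $s$ pairs with values $\pm m_j$, and take $\lambda=0$. By (1), $\mathrm{OPT}=\sum_jm_j^2$ exactly when some choice of signs gives $\sum_j\pm m_j=0$. This is the PARTITION problem.

(b) By the local form of the augmentation axiom [12, Theorem 39.1], there are a set $T$ and distinct $a,b,c\notin T$ such that $T+a$ and $T+b+c$ belong to $\mathcal I$, while $T+a+b$ and $T+a+c$ do not.

Take a SUBSET SUM instance with positive integers $m_1,\dots,m_n$ and target $m>0$. In copy $j$, let $w$ equal $6m_j$ on $T$, equal $5m_j,3m_j,4m_j$ on $a,b,c$ respectively, and vanish elsewhere. Set $\lambda=(6|T|+5)\sum_jm_j+2m$.

An allowed support omits squared mass at least $25m_j^2$ from copy $j$. Equality requires it to contain $T+a$ or $T+b+c$. Thus error $25\sum_jm_j^2$ is attainable exactly when we can keep the entries of $w$ on one of these two sets in each copy, zero the rest, and obtain total $\lambda$. Choosing $T+b+c$ instead of $T+a$ raises the total by $2m_j$. So this is possible exactly when some subset of the $m_j$ sums to $m$. The vectors involved are nonnegative, so the argument covers both simplices.

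(c) By [9, Theorem 1.3], no randomized oracle algorithm decides whether a matroid has a base with $a(B)=\lambda$ in time polynomial in $p$, $a(\mathcal N)$ and the integer $\lambda$. We may assume the weights are positive by adding $1$ to each of them and $s$ to the target.

Take $w=\mathbb 1$. The least error within a base $B$ is
$$p-s+\frac{(\lambda-a(B))^2}{\sum_{i\in B}a_i^2}.$$
The optimum is $p-s$ if the desired base exists, and at least $p-s+1/\|a\|_2^2$ otherwise. An FPTAS with $\varepsilon=1/(p\|a\|_2^2)$ would distinguish these cases, a contradiction. □

## 5 Conclusions

The two sparse simplex projections, both easy under a cardinality constraint, behave differently under a matroid constraint. Projection onto the standard simplex remains exactly solvable by greedy selection. Projection onto the general simplex is NP-hard, yet it admits a deterministic FPTAS for every matroid, with running time nearly linear in the dimension. The exponent of $1/\varepsilon$ in our analysis is large, and we have neither optimized it nor tested the algorithms numerically. The relaxed selector is the simpler option: it uses $O(\log p)$ greedy scans, is within a factor $1+1/s$ on every matroid, and is exact under a cardinality constraint.
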